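# We Cannot Decide Which Coinductive Proofs Have Cut-Free Equivalents, Nor Which Recursion Schemes Generate Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof of a ground atom in the coinductive sequent calculus CLJ denotes a possibly infinite derivation from a logic program. Call two proofs *equivalent* if they denote the same derivation. We show that it is undecidable whether a given proof has a cut-free equivalent, even for a fixed propositional program with two clauses and a single cut on a fixed formula of order 3. Behind this lies a theorem about higher-order recursion schemes: it is undecidable whether a scheme of order 3 generates a regular tree, and whether a scheme of order 4 generates an ultimately periodic word. One order lower, both problems are at least as hard as the Skolem problem. For each fixed $m\ge1$, it is also undecidable whether a proof with unrestricted cuts has an equivalent whose cuts have order at most $m$. For proofs over finite first-order terms, the existence of a cut-free equivalent is decidable if the cuts are Horn, or if the program has non-overlapping heads and no existential variables.

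## 1 Introduction

A cut elimination theorem usually delivers two things. It says that every provable sequent has a cut-free proof, and it turns a given proof into a cut-free one with the same computational content. Coinduction puts both at risk. Komendantskaya, Rozplokhas and Basold (2020) extended Gentzen's LJ by a guarded fixpoint rule, and showed that in the resulting calculus CLJ some consequences of Horn clause programs need a cut. Similar results hold for cyclic proofs (Kimura et al. 2020; Oda et al. 2021).

Since some cuts must stay, the next best thing would be a procedure that removes the cuts from a proof when this is possible, and reports failure otherwise. We show that there is no such procedure.

The computational content of a CLJ proof of an atom is the derivation that it unfolds to: a finite or infinite tree of program clauses. In type class inference, for example, this is the evidence that is later run as a program (Fu et al. 2016). Two proofs are *equivalent* if they have the same derivation. A proof has a cut-free equivalent exactly when its derivation is *regular*, that is, has finitely many distinct subtrees. Derivations of proofs with cut are generated by higher-order recursion schemes, so we are led to the *regularity problem* for these schemes.

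Recursion schemes are far from Turing complete: every monadic second-order property of their trees is decidable (Ong 2006). Regularity is decidable at order 1, by the theorem of Stearns (1967) on deterministic pushdown automata. It is also decidable for morphic words, which arise at order 2 (Mitrofanov 2011; Durand 2013). To our knowledge the general problem was open. We prove the following.

- Regularity is undecidable for schemes of order 3, and for word-generating schemes of order 4. The existence of a cut-free equivalent is undecidable for cuts of the same orders. The Skolem problem reduces to each of these problems one order lower (Section 4).
- For each $m\geq1$, it is undecidable whether a scheme or proof of unrestricted order has an equivalent of order at most $m$ (Section 5).
- Over finite first-order terms, the existence of a cut-free equivalent is decidable for Horn cuts. It is decidable for cuts of all orders if the program has non-overlapping heads and no existential variables (Section 6).

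Three examples show what is involved.

**The Same Cut Can Be Removable or Not.** Take the program

$$\Gamma_{\rm lin}:\qquad a: p\to p,\qquad b: q\to p,\qquad b': p\to q .$$

The lemma $(p\to p)\to p$ has a coinductive proof with evidence $F\,x=a\,(x\,(F\,(x\circ x)))$. We can cut with this lemma to prove $p$. If we supply $a$ for $x$, the derivation is $a^\omega$, which a cut-free proof also denotes. If we supply $b\circ b'$, it is $a(bb')a(bb')^2a(bb')^4\cdots$, which no cut-free proof denotes. The atom $p$ itself has an obvious cut-free proof. Our question concerns the given proof.

**One Coincidence Can Hide an Infinite Search.** Start with two different words $x_0,y_0$ of equal length. At stage $n$, take two binary words $P_n,Q_n$ of equal length and put

$$x_{n+1}=x_n\,P_n[x_n,y_n],\qquad y_{n+1}=x_n\,Q_n[x_n,y_n],$$

where $P[x,y]$ replaces $0$ by $x$ and $1$ by $y$. Consider the stream $x_0y_0x_1y_1\cdots$. If $P_n\ne Q_n$ for all $n$, it has distinct suffixes with arbitrarily long common prefixes, so it is not ultimately periodic. If $P_n=Q_n$ just once, then $x_{n+1}=y_{n+1}$, and everything written afterwards is a power of this word. The process never compares $P_n$ with $Q_n$ and never stops, but its later work becomes invisible. We will let the pairs $(P_n,Q_n)$ search for a solution to a Post correspondence problem.

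**Determinism Restores Decidability.** The counterexample of Komendantskaya et al. (2020) is the clause $\forall x.\,p(f(x))\to p(x)$ with a ground goal. Here each atom determines its derivation. Regularity therefore just means that finitely many atoms occur, and this can be decided from any proof of the goal.

## 2 Background: Evidence Terms and Recursion Schemes

**The calculus.** We work in the fragment of CLJ whose formulae are built by $\wedge$, $\to$ and $\forall$ from atoms over finite first-order terms. The signature is finite, and has a constant if terms are used at all. A *program* is a finite set of named closed clauses

$$\kappa:\ \forall x_1\dots x_i.\ B_1\wedge\dots\wedge B_j\to B\qquad(i,j\ge0).$$

A sequent has the form $\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi$. The three contexts hold the program, the ordinary assumptions and the coinduction hypotheses. Contexts are lists, and each rule specifies the occurrence on which it acts.

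The axiom rule applies to a formula of $\Gamma_T$ or $\Gamma_A$. The right rules are those of LJ, with ($\to$R) adding its assumption to $\Gamma_A$. The structural rules and the left rules for $\wedge$ and $\forall$ act on $\Gamma_T$ and $\Gamma_A$. The usual left rule for $\to$ acts on $\Gamma_A$. The remaining rules are

$$\frac{\Gamma_T,\psi+\Gamma_A+\Gamma_C\vdash\varphi\qquad \Gamma_T+\Gamma_A,\Gamma_C+\emptyset\vdash\xi}{\Gamma_T,\xi\to\psi+\Gamma_A+\Gamma_C\vdash\varphi}\ (\to\mathrm{L}_T)$$

$$\frac{\Gamma_T+\Gamma_A+\Gamma_C,\varphi\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ (\mathrm{cofix})\qquad
\frac{\Gamma_T+\Gamma_A+\Gamma_C\vdash\psi\qquad\Gamma_T+\Gamma_A,\psi+\Gamma_C\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ (\mathrm{cut}).$$

A *proof of $A$ from $\Gamma$* is a proof of $\Gamma+\emptyset+\emptyset\vdash A$, where $A$ is a ground atom. We assume that its only free variables are eigenvariables, replacing any others by a constant.

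**Derivations.** We consider finite and infinite trees over the function symbols and the clause names. The name $\kappa$ above has arity $i+j$. Coinductively, a *derivation* of a ground atom $A$ is a tree $\kappa(\vec t,D_1,\dots,D_j)$ such that $\vec t$ are ground terms, $A=B[\vec t/\vec x]$, and each $D_l$ is a derivation of $B_l[\vec t/\vec x]$.

A tree is *regular* if it has finitely many distinct subtrees. An infinite word is a tree over unary symbols, and is regular exactly when it is ultimately periodic. We write $\mathrm{Path}(T)$ for the set of words $\alpha f$ such that the node of $T$ at address $\alpha$ carries the symbol $f$. The residuals of this language by addresses are the path languages of the subtrees. Hence $T$ is regular if and only if $\mathrm{Path}(T)$ is a regular language.

A *tree context* is a tree in which some leaves are holes. We identify it with the function that fills all holes with its argument. Regular trees and tree contexts are closed under substitution. If $C$ is a regular tree context whose root is not a hole, then $R=C(R)$ has a unique solution, which is regular (Courcelle 1983).

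**Evidence.** We use the simply typed $\lambda$-calculus with products and $\mathrm{fix}$ over one base type $o$. The type $o$ denotes the domain of trees that may have undefined leaves $\bot$. Function types denote continuous functions, and $\mathrm{fix}$ denotes the least fixed point. Orders are given by

$$\mathrm{ord}(o)=0,\qquad \mathrm{ord}(\sigma\times\tau)=\max(\mathrm{ord}\,\sigma,\mathrm{ord}\,\tau),\qquad \mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}\,\sigma+1,\mathrm{ord}\,\tau).$$

Each formula has a type: atoms have type $o$, $\wedge$ becomes $\times$, $\to$ stays, and $\forall x$ becomes $o\to(\cdot)$. The *order* of a formula is that of its type. We call formulae of order at most 1 *Horn*; they are logically equivalent to conjunctions of Horn clauses.

As in Fu et al. (2016), a proof has an *evidence term*, with a variable for each assumption.

- Axioms give variables, and right rules give pairs and abstractions.
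- A left rule substitutes a projection or an application for the variable of its new assumption.
- Structural rules identify or ignore variables.
- A cut substitutes the evidence for the cut formula.
- The cofix rule gives $\mathrm{fix}\,z.\,e$.

At the root, each program clause is interpreted by the tree constructor of its name. We write $D(\pi)$ for the value of the evidence of a proof $\pi$. Two proofs of $A$ from $\Gamma$ are *equivalent* if these values are equal.

**Recursion schemes.** A *scheme* has finitely many nonterminals of product-free types, including a start symbol $S:o$. Each nonterminal has one rule $F\,\vec x=e$, where $e:o$ is built by application from $\vec x$, nonterminals and tree constructors. The scheme *generates* the value of $S$ in the least solution of its rules. Its *order* is the largest order of a nonterminal.

The monadic second-order theory of the generated tree is decidable, uniformly in the scheme (Ong 2006). Each regular tree is definable in that logic, so one can decide whether a scheme generates a *given* regular tree. In particular, regularity is in $\Sigma^0_1$.

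## 3 Cut-Free Proofs as Regular Derivations

This section adapts known ideas to evidence in CLJ. The first lemma is the usual step-indexed reading of guardedness (compare Basold et al. 2019).

**Lemma 3.1 (Evidence is a derivation).** *If $\pi$ is a proof of $A$ from $\Gamma$, then $D(\pi)$ is a derivation of $A$. In particular, it contains no $\bot$.*

*Proof.* We define $d\models_n\varphi$ for closed formulae $\varphi$. For an atom $B$, the relation $d\models_0B$ always holds. Further, $d\models_{n+1}B$ holds if $d=\kappa(\vec t,d_1,\dots,d_j)$, the ground instance of $\kappa$ at $\vec t$ is $B_1\wedge\dots\wedge B_j\to B$, and $d_l\models_nB_l$ for all $l$. Conjunction is interpreted componentwise. We put $d\models_n\forall x.\varphi$ if $d\,t\models_n\varphi[t/x]$ for all ground $t$. We put $d\models_n\varphi\to\psi$ if $e\models_k\varphi$ implies $d\,e\models_k\psi$, for all $e$ and all $k\le n$. These relations are downward closed in $n$ and always hold at $0$.

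Consider a ground instance of a sequent in $\pi$, and let $n\ge1$. Each non-atomic formula of $\Gamma_T$ is a clause $\kappa$ with some leading quantifiers instantiated by terms $\vec t$. Give it the value $\kappa\,\vec t$, which satisfies it at every index. Give the other formulae of $\Gamma_T$ and $\Gamma_A$ values that satisfy them at $n$, and those of $\Gamma_C$ values that satisfy them at $n-1$. We claim that the evidence satisfies the succedent at $n$.

We use induction on the proof. Only two rules need comment. For ($\to\mathrm L_T$), the second premise gives the body at $n-1$, so applying the clause gives the head at $n$. For cofix, the value $d$ satisfies $d=e(d)$. The premise shows that $d\models_{k-1}\varphi$ implies $d\models_k\varphi$ for $1\le k\le n$, so $d\models_n\varphi$.

At the root we obtain $D(\pi)\models_nA$ for every $n$. $\Box$

**Lemma 3.2 (Proofs give schemes).** *Let $m\ge1$. From a proof $\pi$ whose cut formulae have order at most $m$, one can compute a scheme of order at most $m$ that generates $D(\pi)$.*

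*Proof.* Every formula of $\pi$ is an instance of a subformula of the goal, a clause or a cut formula. So all subterms of the evidence have order at most $m$, and all $\lambda$-bound variables have order below $m$.

Now apply $\lambda$-lifting (see Salvati and Walukiewicz 2016), from the outside in. Let $\vec y$ be the $\lambda$-bound variables in scope. Replace $\mathrm{fix}\,z.\,e$ by $Z\,\vec y$, with the new rule $Z\,\vec y=e[Z\,\vec y/z]$. Replace $\lambda x.e$ by $L\,\vec y$, with the new rule $L\,\vec y\,x=e$. Variables bound by $\mathrm{fix}$ never become parameters, so the new nonterminals have order at most $m$. Finally, remove products by currying and splitting into components, and $\eta$-expand the rules. None of these steps changes the value or raises the order. $\Box$

The next theorem is the proof-relevant form of the link between loop detection and regular derivations (Komendantskaya et al. 2020; Dagnino 2020).

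**Theorem 3.1 (Cut-free equivalents).** *A proof $\pi$ has a cut-free equivalent if and only if $D(\pi)$ is regular.*

*Proof.* In a cut-free proof of an atom, all succedents and all members of $\Gamma_A$ and $\Gamma_C$ are conjunctions of atoms. Thus the evidence is built from variables, pairs, projections, $\mathrm{fix}$ at products of $o$, and applications of ground clause instances. Introduce an unknown for each component of each such subterm. The value is then given by the least solution of finitely many equations of the forms $X=Y$ and $X=\kappa(\vec t,\vec Y)$. Each subtree of it is the value of an unknown or a subterm of some $\vec t$. So it is regular.

Conversely, let $D(\pi)$ be regular. We build a proof by descending through it. At a subderivation not yet met on the current branch, apply cofix, and then apply its root clause, using contraction, ($\forall$L), ($\to\mathrm L_T$), ($\wedge$R) and the axiom rule as needed. At a subderivation already met, apply the axiom rule to its coinduction hypothesis. An intervening ($\to\mathrm L_T$) has moved that hypothesis to $\Gamma_A$. The construction ends by regularity.

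Give each coinduction hypothesis its subderivation as value. By induction, and since $\mathrm{fix}$ is the least fixed point, the evidence built for each subderivation is below that subderivation in the domain order. At the root the evidence contains no $\bot$, by Lemma 3.1, so it equals $D(\pi)$. $\Box$

## 4 Hiding a Search; Proof of Undecidability

We use the program $\Gamma_{\rm lin}$ from the introduction, and

$$\Gamma_{\rm tree}:\qquad a:p\to p,\qquad c:p\wedge p\wedge p\to p .$$

The *Skolem problem* asks whether a given integer linear recurrence sequence has a zero.

**Theorem 4.1 (Regularity is undecidable).** *The following problems are $\Sigma^0_1$-complete:*

1. *whether a scheme of order 3 generates a regular tree;*
2. *whether a scheme of order 4 over unary symbols generates an ultimately periodic word.*

*The Skolem problem many-one reduces to the first problem at order 2, and to the second at order 3.*

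**Theorem 4.2 (The existence of a cut-free equivalent is undecidable).** *There is a propositional formula $\Phi$ of order 3 for which the following problem is $\Sigma^0_1$-complete: given a proof of $p$ from $\Gamma_{\rm tree}$ with one cut and one cofix, both on $\Phi$, does it have a cut-free equivalent? The same holds for $\Gamma_{\rm lin}$ and a formula of order 4.*

*If the cut formula may vary, the Skolem problem many-one reduces to this question for $\Gamma_{\rm tree}$ and one cut of order 2, and for $\Gamma_{\rm lin}$ and one cut of order 3.*

We treat the *tree case* and the *word case* together. The proof has three steps.

### Step 1: Many equality tests combine into one

An instance of the *coincidence problem* consists of matrices $M_1,\dots,M_\ell\in\mathbb N^{d\times d}$ and a vector $\vec v\in\mathbb N^d$, where $d\ge2$. It is *positive* if, for some possibly empty product $M$ of these matrices, the first two coordinates of $M\vec v$ are equal. The following encodings are standard; the first goes back to Paterson (1970).

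**Lemma 4.1.** *The coincidence problem is $\Sigma^0_1$-hard for $d=3$. The Skolem problem reduces to it with $\ell=1$.*

*Proof.* The modified Post correspondence problem gives pairs $(g_i,h_i)$ of words over $\{1,2\}$. It asks whether $g_1g_{i_1}\cdots g_{i_n}=h_1h_{i_1}\cdots h_{i_n}$ for some $n\ge0$ and some indices. The halting problem reduces to it (Hopcroft and Ullman 1979). Let $\bar g$ be the value of $g$ in base 3; this value determines $g$. Take $\vec v=(\bar g_1,\bar h_1,1)$ and

$$M_i(v_1,v_2,v_3)=(3^{|g_i|}v_1+\bar g_iv_3,\ \ 3^{|h_i|}v_2+\bar h_iv_3,\ \ v_3).$$

Then $M_i$ appends the $i$-th pair to the two encoded words.

An integer linear recurrence sequence is the first coordinate of $K^n\vec w$, for an integer matrix $K$ and an integer vector $\vec w$. Write $K=K^+-K^-$ and $\vec w=\vec w^+-\vec w^-$ with non-negative parts, and put

$$M_1=\begin{pmatrix}K^+&K^-\\K^-&K^+\end{pmatrix},\qquad \vec v=\begin{pmatrix}\vec w^+\\ \vec w^-\end{pmatrix}.$$

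The two halves of $M_1^n\vec v$ differ by $K^n\vec w$. Reorder the coordinates so that the first coordinates of the two halves come first. $\Box$

In the tree case, a *pattern* is a finite binary tree with at least one inner node, whose leaves are labelled $0$ or $1$. In the word case it is a non-empty word over $\{0,1\}$. Its *shape* is what remains when the labels are forgotten. We write $P[P',Q']$ for the result of replacing each $0$ in $P$ by $P'$ and each $1$ by $Q'$.

A *test* is a pair $(P,Q)$ of patterns of the same shape. It *succeeds* if $P=Q$. Define

$$(P,Q)\otimes(P',Q')=\bigl(P[P',Q'],\ Q[P',Q']\bigr).$$

**Lemma 4.2.** *The product of two tests is a test. It succeeds if and only if one of its factors does.*

*Proof.* Both components have the shape of $P$ with a block of the shape of $P'$ at each labelled position. They differ exactly when they differ in some block. This happens exactly when $P$ and $Q$ differ at that position and $P'\ne Q'$. $\Box$

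Let $B(i,j)$ be the word $0^i10^j$ in the word case. In the tree case, let it be the right comb whose leaves read $0^i10^{j+1}$. For $\vec w\in\mathbb N^d$ define the tests

$$E_0(\vec w)=\bigl(B(w_1,w_2),B(w_2,w_1)\bigr),\qquad E_{n+1}(\vec w)=E_n(M_1\vec w)\otimes\dots\otimes E_n(M_\ell\vec w),$$

with products bracketed to the right. Put $(P_n,Q_n)=E_n(\vec v)$. The test $E_0(\vec w)$ succeeds exactly when $w_1=w_2$. So by Lemma 4.2,

$$\text{the instance is positive}\iff P_n=Q_n\text{ for some }n.\tag{1}$$

### Step 2: A scheme can generate all the tests

We represent numbers at a type $\nu$ and patterns at a type $\tau$.

*Tree case.* Let $\nu=\tau=o\to o\to o\to o$, of order 1. The number $i$ is represented by $\lambda s\,u\,r.\,(c\,s\,u)^i\,r$. A pattern is represented by the function of $s,u,w$ that replaces inner nodes by $c\,s\,(\cdot)\,(\cdot)$, leaves $0$ by $u$, and leaves $1$ by $w$. We take the rules

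$$\begin{aligned}
\mathit{Zero}\;s\,u\,r&=r, & \mathit{Test}\;i\,j\,s\,u\,w&=i\,s\,u\,(c\,s\,w\,(j\,s\,u\,u)),\\
\mathit{One}\;s\,u\,r&=c\,s\,u\,r, & \mathit{Sub}\;f\,g\,h\,s\,u\,w&=f\,s\,(g\,s\,u\,w)\,(h\,s\,u\,w),\\
\mathit{Add}\;i\,j\,s\,u\,r&=i\,s\,u\,(j\,s\,u\,r).
\end{aligned}$$

*Word case.* Let $\beta=o\to o$, $\nu=\beta\to\beta$ and $\tau=\beta\to\beta\to\beta$, so that $\nu$ and $\tau$ have order 2. Numbers are Church numerals. A pattern is represented by the function of $u,w:\beta$ that composes copies of $u$ and $w$ as the pattern prescribes. We take the rules

$$\begin{aligned}
\mathit{Zero}\;u\,r&=r, & \mathit{Test}\;i\,j\,u\,w\,r&=i\,u\,(w\,(j\,u\,r)),\\
\mathit{One}\;u\,r&=u\,r, & \mathit{Sub}\;f\,g\,h\,u\,w\,r&=f\,(g\,u\,w)\,(h\,u\,w)\,r,\\
\mathit{Add}\;i\,j\,u\,r&=i\,u\,(j\,u\,r).
\end{aligned}$$

In both cases $\mathit{Zero}$, $\mathit{One}$ and $\mathit{Add}$ represent $0$, $1$ and addition. Also, $\mathit{Test}$ represents $B$ and $\mathit{Sub}$ represents substitution of patterns. Hence $\vec v$, the maps $M_k$ and the product $\otimes$ can be written as tuples of applicative terms. We use the same notation for those tuples.

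To run through the tests we need state variables $\vec e$, an initial state $\vec e_0$, a next state $\vec e\,'$, and output terms $\mathsf p,\mathsf q:\tau$. In general, the state is a pair $e_1,e_2$ representing the two components of $E_n$. Each takes $d$ arguments $\vec\imath$ of type $\nu$. We add the following rules, $\eta$-expanded to type $o$:

$$\begin{aligned}
(\mathit{Init}_1\,\vec\imath,\ \mathit{Init}_2\,\vec\imath)&=(\mathit{Test}\;i_1\,i_2,\ \mathit{Test}\;i_2\,i_1),\\
(\mathit{Step}_1\,e_1e_2\,\vec\imath,\ \mathit{Step}_2\,e_1e_2\,\vec\imath)&=\textstyle\bigotimes_{k=1}^{\ell}\bigl(e_1(M_k\vec\imath),\ e_2(M_k\vec\imath)\bigr).
\end{aligned}$$

If $\ell=1$, then $E_n(\vec v)=E_0(M_1^n\vec v)$, and it is enough to store a vector. The two choices are as follows.

| | general $\ell$ | $\ell=1$ |
|---|---|---|
| state $\vec e$ | $e_1,\ e_2$ | $\vec\imath$ |
| initial state $\vec e_0$ | $\mathit{Init}_1,\ \mathit{Init}_2$ | $\vec v$ |
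| next state $\vec e\,'$ | $\mathit{Step}_1\,e_1e_2,\ \mathit{Step}_2\,e_1e_2$ | $M_1\vec\imath$ |
| outputs $\mathsf p,\mathsf q$ | $e_1\vec v,\ e_2\vec v$ | $\mathit{Test}\;i_1i_2,\ \mathit{Test}\;i_2i_1$ |
| order of the state, tree case | 2 | 1 |
| order of the state, word case | 3 | 2 |

With either choice, the outputs after $n$ steps represent $P_n$ and $Q_n$.

### Step 3: One successful test makes the whole tree regular

We complete the scheme with a nonterminal $F$, whose parameters are $\vec e$ and $x,y:o\to o$. Let $\mathsf r$ abbreviate the recursive call

$$F\ \vec e\,'\ (\mathit{Next}\ \mathsf p\ x\ y)\ (\mathit{Next}\ \mathsf q\ x\ y).$$

In the tree case the remaining rules are

$$\begin{aligned}
S&=F\ \vec e_0\ a\ W,\\
W\,s&=c\ s\ (W\,s)\ (W\,s),\\
F\ \vec e\ x\ y&=c\ (x\,\mathsf r)\ \mathsf r\ (W\,(y\,\mathsf r)),\\
\mathit{Next}\ f\ x\ y\ r&=x\,\Bigl(f\ (x\,r)\ \bigl(W(x\,r)\bigr)\ \bigl(c\ (y\,r)\ (W(x\,r))\ (W(x\,r))\bigr)\Bigr).
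\end{aligned}$$

In the word case we write $W$ for $a$, and use a nonterminal $\circ$ with $(x\circ y)\,r=x\,(y\,r)$:

$$\begin{aligned}
S&=F\ \vec e_0\ (a\circ a)\ (b\circ b'),\\
F\ \vec e\ x\ y&=a\,(x\,(a\,(y\,\mathsf r))),\\
\mathit{Next}\ f\ x\ y\ r&=x\,\bigl(f\ (a\circ x)\ (a\circ y)\ r\bigr).
\end{aligned}$$

The order of the scheme is that of $F$, which is one more than the order of the state.

If $f$ represents the pattern $P$, then $\mathit{Next}\ f\ x\ y$ has the form $x\circ P\langle x,y\rangle$, where the tree context $P\langle x,y\rangle$ is read off from the rule. Let $x_n,y_n$ be the last two arguments of the $n$-th call of $F$, and let $T_n$ be the value of that call. The generated tree is $T_0$, and

$$x_{n+1}=x_n\circ P_n\langle x_n,y_n\rangle,\qquad y_{n+1}=x_n\circ Q_n\langle x_n,y_n\rangle,\qquad T_n=H_n(T_{n+1}).\tag{2}$$

Here $H_n(r)=c(x_nr,\ r,\ W(y_nr))$ in the tree case, and $H_n=a\,x_n\,a\,y_n$ in the word case.

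By induction, $x_n$, $y_n$ and $H_n$ are regular tree contexts with at least one hole. The holes of $x_n$ and $y_n$ have depth greater than $n$, and those of $H_n$ have positive depth. In particular $T_0$ contains no $\bot$. In the word case, $x_n$ and $y_n$ have equal length.

**Lemma 4.3 (Collapse).** *$T_0$ is regular if and only if $P_n=Q_n$ for some $n$.*

*Proof.* Suppose $P_{k-1}=Q_{k-1}$. Then $x_k=y_k$. Let $R$ be the regular tree with $R=W(x_kR)$, and put $s=x_kR$. We claim that

$$x_nR=y_nR=s\qquad\text{for all }n\ge k.$$

This holds for $n=k$. Assume it for $n$. We first check that $P\langle x_n,y_n\rangle R=R$ for every pattern $P$.

- In the tree case, $R=Ws=c(s,R,R)$. Both kinds of leaf of $P$ are replaced by $R$, and each inner node by $c(s,\cdot,\cdot)$. So the result is $R$.
- In the word case, both $a\circ x_n$ and $a\circ y_n$ fix $R$, and so does any composite of them.

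By (2), $x_{n+1}R=y_{n+1}R=x_nR=s$. This proves the claim.

It follows that $H_n(R)=R$ for all $n\ge k$. Thus, for every $n\ge k$, both $T_k$ and $R$ arise by filling the holes of $H_k\circ\dots\circ H_n$. These holes have depth greater than $n-k$, so $T_k=R$. Hence $T_0=(H_0\circ\dots\circ H_{k-1})(R)$ is regular.

Now suppose $P_n\ne Q_n$ for all $n$. We construct an address $\delta_n$ at which $x_n$ and $y_n$ carry different symbols, neither of them a hole. For $n=0$, take the root.

Given $\delta_n$, choose a position at which $P_n$ and $Q_n$ have different labels. It yields an address $\gamma_n$ at which one of $P_n\langle x_n,y_n\rangle$ and $Q_n\langle x_n,y_n\rangle$ has a copy of $x_n$, and the other has a copy of $y_n$. In the tree case, $\gamma_n$ is the first child of the node that replaces the chosen leaf. In the word case, it follows the initial $a$ of the chosen block; the blocks are aligned because $|x_n|=|y_n|$. Let $\eta_n$ be the address of a hole of $x_n$, and put

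$$\delta_{n+1}=\eta_n\,\gamma_n\,\delta_n.\tag{3}$$

For every $n$, the tree $T_0$ has subtrees of the forms $x_{n+1}r$ and $y_{n+1}r'$. They differ at $\delta_{n+1}$. They agree to depth $n$, because both begin with $x_n$. A finite set of trees cannot contain distinct members that agree to arbitrarily large depths. So $T_0$ is not regular. $\Box$

*Proof of Theorem 4.1.* Hardness follows from Lemma 4.1, (1) and Lemma 4.3. The schemes have orders 3 and 4 for general $\ell$, and orders 2 and 3 for $\ell=1$. Membership in $\Sigma^0_1$ was noted in Section 2. $\Box$

*Proof of Theorem 4.2.* Membership in $\Sigma^0_1$ follows from Lemma 3.2 and Theorem 3.1. For hardness, Theorem 3.1 shows that it suffices to turn each scheme above into a proof $\pi$ with $D(\pi)=T_0$.

Read types as formulae, with $p$ for $o$, and let $\varphi_F$ be the formula for the type of $F$. Put $\Phi=(p\to p)\wedge\varphi_F$ in the tree case, and $\Phi=\varphi_F$ in the word case. This formula has the order of the scheme. For each of the four constructions it depends only on $d$, so it is fixed when $d=3$.

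All nonterminals other than $F$ and $W$ are non-recursive. Expand them as $\lambda$-terms, and put the right-hand sides for $S$, $F$ and $W$ into $\beta$-normal, $\eta$-long form.

Every such normal term is the evidence of a proof without cut or cofix, with the term's variables in $\Gamma_A$ and with $\Gamma_C$ empty. This follows by induction on the term. An abstraction uses ($\to$R). An application headed by a variable uses contraction, the left rule for $\to$ on $\Gamma_A$, and an axiom. An application headed by a clause name uses contraction, ($\to\mathrm L_T$), ($\wedge$R) and an axiom.

To prove $\Phi$, apply cofix and then the right rules. Each resulting goal is $p$, with the parameters of $F$ or $W$ in $\Gamma_A$ and with $\Phi$ in $\Gamma_C$. The corresponding right-hand side begins with a clause name, $c$ or $a$. Apply ($\to\mathrm L_T$) to a copy of that clause, and close its first premise by an axiom. In the second premise, $\Phi$ has moved to $\Gamma_A$. Split $\Phi$ and the body of the clause into their conjuncts. The arguments of the clause name then give the remaining proofs, by the previous paragraph.

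The evidence for $\Phi$ is the least solution of the recursive rules. Finally, cut on $\Phi$, using the right-hand side of $S$ for the other premise. The resulting proof has value $T_0$. $\Box$

**Corollary 4.1.** *No computable function of the size of a proof from $\Gamma_{\rm tree}$ bounds the size of its smallest cut-free equivalent, when one exists.*

*Proof.* Such a bound would leave finitely many regular trees as candidates for $D(\pi)$. Each candidate can be checked by Lemma 3.2 and Ong's theorem, contradicting Theorem 4.2. $\Box$

**Corollary 4.2.** *It is undecidable whether a deterministic pushdown automaton of order 3 accepts a regular language.*

*Proof.* A scheme is *safe* if argument types are listed in non-increasing order, and no argument subterm of order $k$ contains a parameter of order below $k$. The schemes of the tree case are safe by inspection. From a safe scheme of order 3 one can construct a deterministic pushdown automaton of order 3 that generates the same tree (Knapik et al. 2002). Reading directions as input turns it into a deterministic acceptor of $\mathrm{Path}(T_0)$. This language is regular exactly when $T_0$ is. $\Box$

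## 5 Lowering the Order of Cuts Is Undecidable Too

One might settle for replacing the cuts of a proof by simpler ones. Whether this is possible is undecidable for every target order.

**Theorem 5.1.** *For every $m\ge1$ there is a $k$ such that the following problems are undecidable:*

1. *whether the tree of a given scheme of order $k$ is generated by some scheme of order at most $m$;*
2. *whether a given proof of $p$ from $\Gamma_{\rm tree}$, with one cut of order $k$, has an equivalent whose cuts have order at most $m$.*

Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. We use the standard bound for the simply typed $\lambda$-calculus: if a term has size $s$ and all its subterms have order at most $m$, then its normal form has size at most $\exp_{g}(s)$, where $g$ depends only on $m$ (see Beckmann 2001).

**Lemma 5.1 (Short witnesses).** *For every $m\ge1$ there is an $h$ with the following property. Let $T$ be generated by a scheme of order at most $m$. Then there is a constant $C$ such that every nondeterministic finite automaton with $N$ states that accepts a word of $\mathrm{Path}(T)$ accepts one of length at most $\exp_h(CN)$ in $\mathrm{Path}(T)$.*

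*Proof.* For a tree $t$, let $\theta(t)$ be the set of states from which some word of $\mathrm{Path}(t)$ is accepted. Leaves $\bot$ contribute no words. Then $\theta(f(t_1,\dots,t_j))$ is a monotone function of $\theta(t_1),\dots,\theta(t_j)$. This gives a finite model of the $\lambda$-calculus, with sets of states at type $o$ and monotone functions at higher types.

Let $T^{(j)}$ be the normal form of the term obtained from $S$ by $j$ rounds of unfolding, with the remaining nonterminals replaced by $\bot$. Then $\theta(T^{(j)})$ is the value of $S$ at the $j$-th step of fixed point iteration in the finite model. Moreover $\theta(T)=\bigcup_j\theta(T^{(j)})$.

By induction on types, a fixed type of order $i$ has at most $\exp_{i+1}(O(N))$ elements in this model. So the iteration is stationary from some $J\le\exp_{m+1}(O(N))$ onwards, and $\theta(T)=\theta(T^{(J)})$. Thus an accepted word already occurs in $\mathrm{Path}(T^{(J)})\subseteq\mathrm{Path}(T)$.

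The term defining $T^{(J)}$ has size $2^{O(J)}$, and its subterms have order at most $m$. The bound on normal forms finishes the proof. $\Box$

*Proof of Theorem 5.1.* Take $h$ from Lemma 5.1, and put $L_n=\exp_{h+2}(n)$. We change the tree case of Section 4 so that

$$H_n(r)=c\Bigl(x_nr,\ \ r,\ \ (W\circ x_n)^{L_n}\bigl(W(y_nr)\bigr)\Bigr),$$

leaving $x_n$ and $y_n$ as they were.

To implement this, let $\sigma_0=o$ and $\sigma_{i+1}=\sigma_i\to\sigma_i$. Church numerals on $\sigma_i$ have type $\sigma_{i+2}$. Applying the numeral $j$ on $\sigma_{i+1}$ to the numeral $2$ on $\sigma_i$ gives the numeral $2^j$ on $\sigma_i$. Give $F$ one more parameter, which holds the numeral $n$ on $\sigma_{h+2}$ and is incremented at each call. Applying it to $h+2$ twos gives the numeral $L_n$ on $o$. The new scheme has order $k=h+5$. The rule for $F$ still begins with $c$, so the proof of Theorem 4.2 turns the scheme into a proof with one cut of order $k$.

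If the instance is positive, then $T_0$ is regular by the proof of Lemma 4.3. Indeed, from the stage at which $x_n$ and $y_n$ coincide, $W\circ x_n$ fixes $R$, so again $H_n(R)=R$.

Suppose the instance is negative. In (3) we may choose $\eta_0=1$ and $\eta_{n+1}=\eta_n1\eta_n$, so $|\eta_n|<2^{n+1}$. The test $E_n(\vec v)$ is a product of $\ell^n$ tests of height $2^{O(n)}$, and heights add under $\otimes$. Hence $\gamma_n$ and $\delta_n$ also have length $2^{O(n)}$.

Let $f_n$ be the symbol of $y_n$ at $\delta_n$. Let $\rho_n$ be the address that takes the second child $n$ times and then the third child. Consider the language

$$\rho_n\,(1\eta_n)^*\,1\,\delta_n\,f_n .$$

It has an automaton with $2^{O(n)}$ states. The address $\rho_n(1\eta_n)^j1$ of $T_0$ starts a copy of $x_n$ if $j<L_n$, and a copy of $y_n$ if $j=L_n$. So the language meets $\mathrm{Path}(T_0)$, but only in words of length at least $\exp_{h+2}(n)$.

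If $T_0$ were generated at order at most $m$, Lemma 5.1 would give such a word of length at most $\exp_{h+1}(O(n))$. For large $n$ this is impossible.

Thus positive instances give regular trees, and negative instances give trees that no scheme of order at most $m$ generates. This proves the first claim. The second follows by Theorem 3.1 and Lemma 3.2. $\Box$

## 6 Two Decidable Cases

Call a program *deterministic* if the heads of distinct clauses have no common instance, and every variable of a clause occurs in its head.

**Theorem 6.1.** *Let $\pi$ be a proof of a ground atom $A$ from $\Gamma$, in the fragment of Section 2. It is decidable whether $\pi$ has a cut-free equivalent, provided that*

1. *all cut formulae of $\pi$ are Horn, or*
2. *$\Gamma$ is deterministic.*

*In the second case, this also decides whether $A$ has any cut-free proof in that fragment.*

*Proof.* By Theorem 3.1, we must decide whether $D(\pi)$ is regular.

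(1) By Lemma 3.2, a scheme of order at most 1 generates $D(\pi)$. From it one can construct a deterministic pushdown automaton for $\mathrm{Path}(D(\pi))$ (Courcelle 1983). Regularity of its language is decidable (Stearns 1967).

(2) Each ground atom is the head of at most one ground clause instance, and so has at most one derivation. By Lemma 3.1, all proofs of $A$ are therefore equivalent. Moreover, $D(\pi)$ is regular exactly when it uses finitely many clause instances, that is, when finitely many terms occur in it as arguments of clause names.

Take a scheme for $D(\pi)$. Turn each clause name $\kappa$ into a nonterminal with the nondeterministic rules $\kappa\,z_1\dots z_j\to z_i$, one for each argument. The finite trees generated by the new scheme are exactly the terms just mentioned.

For a nondeterministic scheme and a symbol, it is decidable whether that symbol occurs unboundedly often in the generated finite trees (Clemente et al. 2016). The set of terms is finite exactly when this fails for every symbol. $\Box$

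## 7 Conclusions, Related and Future Work

Komendantskaya et al. (2020) showed that some cuts in CLJ cannot be removed. We have shown that no algorithm recognises the proofs whose cuts can be removed without changing the derivation. Their example needs quantifiers and infinitely many atoms. Undecidability already holds with a single propositional atom, and it rules out a regularity test for recursion schemes of order 3 and above.

Evidence terms for corecursive resolution are due to Fu et al. (2016). Fu (2017) translated such evidence into the simply typed fixpoint calculus in order to decide productivity. Afshari et al. (2020) used recursion schemes to describe the content of cuts in finite classical proofs. Kartzow and Parys (2012) proved that the hierarchy of scheme trees by order is strict; Theorem 5.1 adds that membership in each level is undecidable.

The closest undecidability result we know is that of Broadbent and Göller (2012). They show, even for deterministic pushdown automata of order 2, that one cannot decide whether *some reachable configuration* is bisimilar to a system of lower order. That question asks for one simple subtree. Regularity concerns the whole tree, so one successful test must also conceal all later unsuccessful ones. Lemma 4.3 achieves this. The product of Lemma 4.2 is an analogue, for patterns, of multiplying the terms of a sequence to record that one of them vanishes. Müllner et al. (2024) use that device to prove Skolem-hardness for polynomial loops.

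Two cases remain open. For trees of order 2 and words of order 3 we have proved only that regularity is at least as hard as the Skolem problem. It would be interesting to know whether they are decidable with an oracle for it. Our results also do not settle whether two given schemes generate the same tree.

## References

Afshari, B., Hetzl, S., and Leigh, G. E. 2020. Herbrand's theorem as higher order recursion. *Annals of Pure and Applied Logic 171*, 6.

Basold, H., Komendantskaya, E., and Li, Y. 2019. Coinduction in uniform: Foundations for corecursive proof search with Horn clauses. In *ESOP 2019*.

Beckmann, A. 2001. Exact bounds for lengths of reductions in typed λ-calculus. *Journal of Symbolic Logic 66*, 3.

Broadbent, C. and Göller, S. 2012. On bisimilarity of higher-order pushdown automata: Undecidability at order two. In *FSTTCS 2012*.

Clemente, L., Parys, P., Salvati, S., and Walukiewicz, I. 2016. The diagonal problem for higher-order recursion schemes is decidable. In *LICS 2016*.

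Courcelle, B. 1983. Fundamental properties of infinite trees. *Theoretical Computer Science 25*.

Dagnino, F. 2020. Foundations of regular coinduction. arXiv:2006.02887.

Durand, F. 2013. Decidability of the HD0L ultimate periodicity problem. *RAIRO Theoretical Informatics and Applications 47*, 2.

Fu, P. 2017. Representing nonterminating rewriting with $\mathbf F_2^\mu$. arXiv:1706.00746.

Fu, P., Komendantskaya, E., Schrijvers, T., and Pond, A. 2016. Proof relevant corecursive resolution. In *FLOPS 2016*.

Hopcroft, J. E. and Ullman, J. D. 1979. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley.

Kartzow, A. and Parys, P. 2012. Strictness of the collapsible pushdown hierarchy. In *MFCS 2012*.

Kimura, D., Nakazawa, K., Terauchi, T., and Unno, H. 2020. Failure of cut-elimination in cyclic proofs of separation logic. *Computer Software 37*.

Knapik, T., Niwiński, D., and Urzyczyn, P. 2002. Higher-order pushdown trees are easy. In *FoSSaCS 2002*.

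Komendantskaya, E., Rozplokhas, D., and Basold, H. 2020. The new normal: We cannot eliminate cuts in coinductive calculi, but we can explore them. arXiv:2008.03714.

Mitrofanov, I. 2011. A proof for the decidability of HD0L ultimate periodicity. arXiv:1110.4780.

Müllner, J., Moosbrugger, M., and Kovács, L. 2024. Strong invariants are hard: On the hardness of strongest polynomial invariants for (probabilistic) programs. In *POPL 2024*.

Oda, Y., Brotherston, J., and Tatsuta, M. 2021. The failure of cut-elimination in cyclic proof for first-order logic with inductive definitions. arXiv:2106.11798.

Ong, C.-H. L. 2006. On model-checking trees generated by higher-order recursion schemes. In *LICS 2006*.

Paterson, M. S. 1970. Unsolvability in 3 × 3 matrices. *Studies in Applied Mathematics 49*.

Salvati, S. and Walukiewicz, I. 2016. Simply typed fixpoint calculus and collapsible pushdown automata. *Mathematical Structures in Computer Science 26*, 7.

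Stearns, R. E. 1967. A regularity test for pushdown machines. *Information and Control 11*, 3.
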